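\documentclass[10pt,journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{{\cal H}}
\newcommand{\cX}{{\cal X}}
\begin{document}

\title{Training Collaboratively in Arbitrary Order: Successive Projections Need Not Converge Weakly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether agents that train a kernel estimator by successive orthogonal projections may take their turns in an arbitrary order. Amemiya and Ando proved in 1965 that projections onto finitely many closed subspaces converge weakly in any order. Whether this extends to closed convex sets with a common point is a long-standing question. It is answered here in the negative with four closed convex cones, the smallest possible number. The example is a training problem for three agents with a one-sided squared loss, in which the prediction at a fixed input oscillates forever. In the other direction, weak convergence is proved for any finite number of sets, provided that no set waits more than $O(\log t)$ turns at time $t$.
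\end{abstract}

\section{Introduction}
This paper concerns the \emph{order of updates} in distributed learning. Predd, Kulkarni and Poor \cite{PKP} showed that agents with separate training data can fit a kernel regression estimate by taking turns, and that the procedure is a successive orthogonal projection (SOP) algorithm. They suggested two extensions. The agents might negotiate their order instead of following a fixed cycle, and they might use losses other than the squared error, which replaces subspaces by convex sets. Classical theory supports each extension separately. Taken together, they lead to a basic question about projection algorithms: if finitely many closed convex sets have a common point, and each is used infinitely often, must the successive projections converge weakly? For kernel methods, this asks whether the predictions converge at all.

We show that they need not. Divergence occurs with four sets, whereas three sets always give convergence. It occurs with noiseless labels and continuously differentiable losses. We also give a condition on the ordering alone that restores convergence and that random access protocols satisfy.

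\subsection{Related Work}
Reference \cite{Bre} proved weak convergence for convex sets in cyclic order, and \cite{Bro} allowed any order with bounded waiting times. Reference \cite{AA} proved weak convergence for subspaces in arbitrary order. The nonlinear problem was taken up in \cite{Bru}. Reference \cite{DR} solved it for three sets and for sets with a common weak internal point, and \cite{Tse} solved it in finite dimensions. See \cite{BB} for a survey. Reference \cite{BK} recovers the known cases from properties of weak cluster points and records that the general question is open. To our knowledge, it has not been settled since.

Convergence in \emph{norm} is known to fail. Reference \cite{Hun} gave an example with a hyperplane and a cone, \cite{Pas} one with five subspaces, and \cite{KM} one with three subspaces. All of these sequences converge weakly.

We borrow two devices from \cite{Hun}. One is to carry a vector along quarter circles through an orthonormal sequence. The other is to pair a hyperplane with a cone whose constraints act on rapidly decreasing scales. The connection between such pairs and proximal updates appears in \cite{BMR}. The new ingredient is the three-colored polygon of Section III-C, which lets the iterates leave a weak neighborhood and return to it infinitely often. In the positive result, the comparison of an iterate with an earlier, nearly feasible one is in the spirit of \cite{Jon,Sak}.

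\subsection{Organization}
Section II collects background. Section III states the model and the main theorems, constructs the example in three steps, and then proves convergence under logarithmic waiting times. Section IV discusses the scope of the results.

\section{Preliminaries}
All Hilbert spaces are real. The standard facts below can be found in \cite{BC,SS}.

\subsection{Regularized Kernel Updates}
Let $\cH_K$ be the reproducing kernel Hilbert space of a kernel $K$ on $\cX$. Since $f(x)=\ip{f}{K(\cdot,x)}$, a bounded sequence in $\cH_K$ converges weakly if and only if it converges at every input. If $\cX$ is itself a Hilbert space and $K$ is its inner product, we identify $\cH_K$ with $\cX$.

For a continuously differentiable convex loss $L$, put
\[
Tf=\arg\min_{g}\big[L(g)+\|g-f\|^2\big].
\]
The map $T$ is nonexpansive, and $T(g+\frac12\nabla L(g))=g$. Hence, for all $f$ and $g$,
\begin{equation}\label{prox}
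\|Tf-g\|\le\big\|g+\tfrac12\nabla L(g)-f\big\|.
\end{equation}

\subsection{Successive Projection Algorithms}
Take finitely many closed convex sets $C_i$ with nonempty intersection $C$. An ordering $i(1),i(2),\ldots$ is \emph{fair} if every index occurs infinitely often. The SOP iterates are
\begin{equation}\label{sop}
z_t=P_{C_{i(t)}}(z_{t-1}).
\end{equation}
They satisfy
\begin{equation}\label{vi}
\ip{z_t-z_{t-1}}{z_t-z}\le0\quad\text{for all }z\in C_{i(t)}.
\end{equation}
It follows that the distance from $z_t$ to each point of $C$ is nonincreasing, and that $\sum_t\|z_t-z_{t-1}\|^2<\infty$. Such a sequence converges weakly whenever all of its weak cluster points lie in $C$. The following known result is used only to show that our example is minimal.

\begin{thm}[\cite{DR}]\label{three}
With at most three sets and a fair ordering, the iterates (\ref{sop}) converge weakly to a point of $C$.
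\end{thm}

\section{Training in an Arbitrary Order}
\subsection{The Model}
Agent $i$ holds a countable database $S_i$ with $\sum_{(x,y)\in S_i}(K(x,x)+y^2)<\infty$. Each label is treated as a lower bound on the response, as for a sensor that saturates. The agent's loss is
\[
L_i(f)=\sum_{(x,y)\in S_i}\big(y-f(x)\big)_+^2,
\]
where $a_+=\max(a,0)$. This loss is convex and continuously differentiable. A single estimate is handed from agent to agent. Starting from $f_0=0$,
\begin{equation}\label{train}
f_t=T_{i(t)}f_{t-1},
\end{equation}
where $T_i$ is the update of Section II-A for $L_i$. This is the local step of \cite{PKP}, with regularization parameter one and a one-sided loss. Call the labels \emph{noiseless} if there is an $f^\star\in\cH_K$ with $y=f^\star(x)$ for every example.

\begin{thm}\label{learn}
There are a kernel with separable, infinite-dimensional $\cH_K$, three databases with noiseless labels, a fair ordering, and an input $x^\star$ such that
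\[
\liminf_{t\to\infty}f_t(x^\star)\le\tfrac14,\qquad
\limsup_{t\to\infty}f_t(x^\star)\ge\tfrac34 .
\]
\end{thm}

The answer to the question in the introduction follows from this theorem.

\begin{thm}\label{main}
Every infinite-dimensional Hilbert space contains four closed convex cones, one of them a hyperplane, for which the iterates (\ref{sop}) fail to converge weakly for some starting point and some fair ordering.
\end{thm}

\begin{IEEEproof}
Take the databases of Theorem \ref{learn}. In $\cH_K\times\mathbb R$, let
\begin{equation}\label{cones}
C_0=\cH_K\times\{0\},\quad
C_i=\{(f,h):h\ge L_i(f)^{1/2}\}
\end{equation}
for $i=1,2,3$. The function $L_i^{1/2}$ is the $\ell^2$ norm of a sequence of nonnegative convex functions, so $C_i$ is closed and convex. Because the labels are noiseless, $g\mapsto L_i(f^\star+g)^{1/2}$ is positively homogeneous. Thus all four sets become cones when $(f^\star,0)$ is moved to the origin.

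Projecting $(f,0)$ onto $C_i$ minimizes $\|g-f\|^2+L_i(g)$. Therefore $P_{C_0}P_{C_i}(f,0)=(T_if,0)$. Under the ordering $i(1),0,i(2),0,\ldots$, every second iterate is $(f_t,0)$, and these do not converge weakly. Finally, embed this separable space in the given one and add its orthogonal complement to each cone.
\end{IEEEproof}

By Theorem \ref{three}, the number four cannot be reduced. The next three subsections prove Theorem \ref{learn}.

\subsection{From Walks to Training Data}
We first describe a class of trajectories that the agents can be made to follow.

\begin{defn}
A \emph{walk} is a bounded sequence $p_0,p_1,\ldots$ in a separable Hilbert space $H$, with a color $c(n)\in\{1,2,3\}$ for each step $v_n=p_n-p_{n-1}$. The \emph{defect} of step $n$ is the least $a_n$ such that
\[
|\ip{v_n}{p_n}|\le a_n\quad\text{and}\quad\ip{v_n}{p}\ge-a_n
\]
for both endpoints $p$ of every later step of color $c(n)$. The walk is \emph{admissible} if $\sum_na_n<\infty$.
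\end{defn}

In words, each step is nearly a projection onto a half-space, and later steps of the same color nearly stay in that half-space.

\begin{lem}\label{lift}
For every admissible walk, there are a separable Hilbert space $\cX\supset H$, three noiseless databases for the linear kernel on $\cX$, and integers $\nu_n\ge1$ with the following property. Give $\nu_1$ turns to agent $c(1)$, then $\nu_2$ turns to agent $c(2)$, and so on. After the $n$th block of turns, the $H$-component of the estimate (\ref{train}) is within $1/4$ of $p_n-p_0$.
\end{lem}

\begin{IEEEproof}
We first remove the defects by adding coordinates. Increase the $a_n$ so that they are positive and still summable. Form $\cX$ by adjoining to $H$ orthonormal vectors $e_n,e_n'$ orthogonal to $H$. Put $r_0=0$ and $r_n=(a_n+\ip{v_n}{p_n})^{1/2}$, and define
\[
q_n=p_n+\sum_{j=1}^n\sqrt{a_j}\,e_j+r_ne_n'+2\sum_{j>n}r_je_j'.
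\]
Since $r_n^2\le2a_n$, we have $B=\sup_n\|q_n\|<\infty$. The new steps are
\[
V_n=q_n-q_{n-1}=v_n+\sqrt{a_n}\,e_n-r_ne_n'-r_{n-1}e_{n-1}'.
\]
They are nonzero and satisfy
\begin{equation}\label{exact}
\ip{V_n}{q_n}=0,\quad\ip{V_n}{q_j}=\ip{v_n}{p_j}+a_n\quad(j>n).
\end{equation}
Consequently $\ip{V_n}{\cdot}\ge0$ on $[q_{l-1},q_l]$ whenever $l>n$ and $c(l)=c(n)$.

Let $\omega_1=1$, and let weights $0<\omega_{n+1}\le\omega_n/2$ be chosen below. Give agent $c(n)$ the input $x_n=\sqrt{\omega_n}\,V_n/\|V_n\|$, labeled by $f^\star=-q_0$. These databases meet the summability condition of Section III-A. We now work in the variable $g=f-f^\star$. Training starts at $q_0$, and the losses are
\[
L_i(g)=\sum_{n:\,c(n)=i}\big(-\ip{x_n}{g}\big)_+^2 .
\]

Fix $n$, let $i=c(n)$, and consider the points
\[
g_k=q_n-(1+\omega_n)^{-k}V_n\in[q_{n-1},q_n],\qquad k\ge0.
\]
At $g_k$, the examples of agent $i$ with index below $n$ contribute nothing to $\frac12\nabla L_i$. Example $n$ contributes $-\omega_n(1+\omega_n)^{-k}V_n$, which equals $g_{k-1}-g_k$ for $k\ge1$. The remaining examples contribute a vector of norm at most $B\sum_{l>n}\omega_l\le2B\omega_{n+1}$. By (\ref{prox}),
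\[
\|T_ig_{k-1}-g_k\|\le2B\omega_{n+1}.
\]
Since $g_0=q_{n-1}$ and $T_i$ is nonexpansive,
\[
\|T_i^{\nu_n}q_{n-1}-q_n\|\le2B(1+\omega_n)^{-\nu_n}+2B\nu_n\omega_{n+1}.
\]
Given $\omega_n$, choose first $\nu_n$ and then $\omega_{n+1}$ so that the right side is at most $2^{-n-2}$. By nonexpansiveness, the errors of all blocks add up to at most $1/4$.
\end{IEEEproof}

It now suffices to find an admissible walk along which a fixed linear functional takes each of the values $0$ and $1$ infinitely often.

\subsection{A Three-Colored Polygon}
Our walk will retrace longer and longer initial parts of one infinite polygon. Every point of the polygon is then revisited in the future, so each edge must respect all edges of its color, both earlier and later. We construct a polygon with this property that nevertheless tends weakly to zero.

The polygon lies in an orthogonal sum $H_0\oplus H_1$. We call the two components of a point its \emph{body} and its \emph{tag}.

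Let $t_0=0$ and $t_j=1+\frac12+\cdots+\frac1j$. Since the Gaussian kernel is positive definite, there are unit vectors $\psi_0,\psi_1,\ldots$ in a separable space $H_0$ with
\[
\ip{\psi_j}{\psi_l}=e^{-(t_j-t_l)^2/2}.
\]
Put $\lambda_0=1$, $\mu_j=\lambda_{j-1}e^{1/j^2}$ and $\lambda_j=\mu_je^{1/j^2}$. Then $\lambda_j\le e^{\pi^2/3}<27$. For $j\ge1$, define
\[
d_j=\mu_j\psi_j-\lambda_{j-1}\psi_{j-1},\qquad b_j=(\lambda_j-\mu_j)\psi_j .
\]
We have $\ip{b_j}{\psi_l}>0$ for all $l$. We also have $\ip{d_j}{\psi_l}>0$ for all $l\ge j-1$. For $l=j-1$ this holds because $\mu_je^{-1/(2j^2)}>\lambda_{j-1}$, and for $l\ge j$ because $t_l$ is closer to $t_j$ than to $t_{j-1}$. Hence, for $1\le j\le l$,
\[
\gamma_{jl}=\min\big\{\ip{v}{\psi}:v\in\{d_j,b_j\},\ \psi\in\{\psi_{l-1},\psi_l\}\big\}>0.
\]

In $H_1$, take two orthonormal sequences $(\alpha_j)_{j\ge1}$ and $(\beta_j)_{j\ge1}$ such that
\begin{equation}\label{skew}
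\ip{\beta_j}{\alpha_l}=Q_{jl}:=\operatorname{sign}(j-l)\,2^{-j-l}.
\end{equation}
These exist because $Q$ has Hilbert--Schmidt norm at most $1/3$. Explicitly, in $\ell^2\oplus\ell^2$, the images of the standard basis under $x\mapsto(x,0)$ and $x\mapsto(Q^Tx,(I-QQ^T)^{1/2}x)$ will do.

Next choose positive integers $M_1<M_2<\cdots$ so that, with $\varepsilon_j=M_j^{-2/3}$,
\begin{align}
M_j\varepsilon_j\varepsilon_l\,2^{-j-l}&\ge27^2&&(l<j),\label{past}\\
M_j\varepsilon_j\varepsilon_l&\le\gamma_{jl}&&(l\ge j).\label{future}
\end{align}
This can be done recursively. Only finitely many conditions have $\max(j,l)=J$. All of them hold for large $M_J$, because $M_J\varepsilon_J\to\infty$, $\varepsilon_J\to0$ and $M_J\varepsilon_J^2\to0$.

The polygon begins with an edge of color 3 from $0$ to $\psi_0$. It continues with stages $j=1,2,\ldots$, where stage $j$ consists of $M_j$ repetitions of the three edges in Table~I. Thus stage $j$ leads from $\lambda_{j-1}\psi_{j-1}$ to $\lambda_j\psi_j$, and consecutive edges have different colors.

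\begin{table}[htbp]
\caption{One Round of Stage $j$}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Color & Increment of the body & Motion of the tag\\
\hline
1 & $0$ & from $0$ to $\varepsilon_j\alpha_j$\\
2 & $d_j/M_j$ & from $\varepsilon_j\alpha_j$ to $\varepsilon_j\beta_j$\\
3 & $b_j/M_j$ & from $\varepsilon_j\beta_j$ to $0$\\
\hline
\end{tabular}
\end{table}

Every point of stage $l$ has a tag of norm at most $\varepsilon_l\le1$ and a body of the form
\begin{equation}\label{body}
a\psi_{l-1}+a'\psi_l,\qquad a,a'\ge0,\quad1\le a+a'\le27.
\end{equation}
Let $\Gamma_i$ be the union of the closed edges of color $i$.

\begin{lem}\label{poly}
If $\Delta$ is the increment along an edge of color $i$, then $\ip{\Delta}{w}\ge0$ for every $w\in\Gamma_i$.
\end{lem}

\begin{IEEEproof}
Suppose first that $\Delta$ or $w$ belongs to the initial edge. Then $i=3$, the tags contribute nothing, and both bodies are nonnegative combinations of the $\psi_l$. The claim follows.

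Otherwise let $\Delta$ belong to stage $j$ and $w$ to stage $l$, and let $\theta$ be the inner product of their tags. For $l\ne j$, the skew symmetry in (\ref{skew}) gives
\[
\ip{\beta_j-\alpha_j}{\alpha_l}=\ip{\beta_j-\alpha_j}{\beta_l}=Q_{jl}.
\]
Together with $\ip{\alpha_j}{\beta_j}=0$, this yields
\begin{equation}\label{tags}
\begin{array}{ll}
\theta\ge0&\text{if }i=1,\text{ or if }i=3,\ l\ne j,\\
\theta\ge-\varepsilon_j^2&\text{if }i=3,\ l=j,\\
\theta\ge-\varepsilon_j\varepsilon_l&\text{if }i=2,\ l\ge j,\\
\theta=\varepsilon_j\varepsilon_l2^{-j-l}&\text{if }i=2,\ l<j.
\end{array}
\end{equation}
In the first case, the bodies have nonnegative inner product. In the second and third, (\ref{body}) shows that they contribute at least $\gamma_{jl}/M_j$, which suffices by (\ref{future}). In the fourth, they contribute at least $-27^2/M_j$, which suffices by (\ref{past}).
\end{IEEEproof}

The fourth case explains the role of the tags. Color 2 moves the body away from its earlier positions, and its tag increment makes up the resulting negative inner product. Colors 1 and 3 then close the loop of tags using increments orthogonal to the tags of their own color in all other stages.

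\subsection{A Divergent Walk}
Let $H=H_0\oplus H_1\oplus H_2$, where $H_2$ has orthonormal basis $u_0,u_1,\ldots$. Put $R=28$ and $\sigma(w)=(R^2-\|w\|^2)^{1/2}$. The function $\sigma$ is Lipschitz on the ball $\|w\|^2\le27^2+1$, which contains the polygon.

The walk starts at $Ru_0$ and consists of \emph{legs} $s=1,2,\ldots$. Leg $s$ starts at a point $w+\sigma(w)u_{s-1}$, where $w$ is a vertex of the polygon. It opens with a \emph{rotation}, in which $w$ stays fixed and the $H_2$-component follows the quarter circle from $\sigma(w)u_{s-1}$ to $\sigma(w)u_s$.

The legs are grouped into excursions, using integers $1=N_1<N_2<\cdots$ to be chosen. Excursion $k$ starts with $w=0$ and has two parts.

\emph{Outward legs.} There is one leg for each edge of the polygon, in order, through the end of stage $N_k$. After the rotation comes a \emph{slide}, in which the point is $w+\sigma(w)u_s$ and $w$ traverses the edge. The whole leg has the color of that edge.

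\emph{Return leg.} Write $N=N_k$, $J=N_{k+1}$ and $\xi=\lambda_N\psi_N$. The rotation takes place at $w=\xi$ and has color 1. It is followed by a \emph{descent}. For $0\le j\le M_J$, put
\[
\xi_j=(1-j/M_J)\,\xi,\qquad\pi_j=\xi_j+\sigma(\xi_j)u_s .
\]
For $j=1,\ldots,M_J$, the descent takes the three steps
\[
\pi_{j-1}\xrightarrow{\,1\,}\pi_{j-1}+\varepsilon_J\alpha_J
\xrightarrow{\,2\,}\pi_j+\varepsilon_J\beta_J\xrightarrow{\,3\,}\pi_j
\]
with the colors shown. It ends at $Ru_s$, where the next excursion starts.

The rotations and slides of excursion $k$ are finitely many Lipschitz curves on the sphere of radius $R$. Subdivide them into steps whose squared lengths sum to at most $2^{-k}$, and let $\ell_k$ be the sum of their lengths. This is done before $N_{k+1}$ is chosen.

\begin{lem}\label{walk}
If the $N_k$ grow fast enough, the walk is admissible.
\end{lem}

\begin{IEEEproof}
The walk is bounded, and all of its $H_2$-coordinates are nonnegative. An endpoint of a rotation or slide step of color $i$ has its $(H_0\oplus H_1)$-component in $\Gamma_i$. This includes the return rotation, because $\xi$ begins the first edge of stage $N+1$.

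Let $v=v_n$ be a step in leg $s$ of excursion $k$, and let $p$ be an endpoint of a later step of the same color. Keep the notation $N,J$ from above. For rotation and slide steps, $\ip{v}{p_n}=\|v\|^2/2$, since both endpoints have norm $R$.

\emph{Rotation steps.} The vector $v$ lies in the plane of $u_{s-1}$ and $u_s$. The component of $p$ in this plane is a nonnegative multiple of a point at least as far along the quarter circle as $p_n$. Hence $\ip{v}{p}\ge0$.

\emph{Slide steps.} By Lemma \ref{poly}, $\|w\|$ is nondecreasing along each edge. During a slide, therefore, $w$ moves in a fixed direction and $\sigma(w)$ is monotone. If the later step belongs to the same leg, this gives $\ip{v}{p-p_n}\ge0$, and so $\ip{v}{p}\ge0$.

Suppose that it belongs to a later leg. The only steps of later legs with an endpoint not orthogonal to $u_s$ are in the rotation of leg $s+1$. That rotation has a different color from leg $s$, since the last edge of each stage has color 3 and consecutive edges differ in color. Thus $H_2$ contributes nothing to $\ip{v}{p}$.

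If the later step is a rotation or slide step, Lemma \ref{poly} now gives $\ip{v}{p}\ge0$. If it belongs to the descent of excursion $k'\ge k$, then the body of $p$ is a nonnegative multiple of $\psi_{N_{k'}}$. The body of $v$ is a nonnegative multiple of $\psi_0$, $d_j$ or $b_j$ with $j\le N_k$, so the bodies have nonnegative inner product. The tag of $p$ has norm at most $\varepsilon_J$. Hence $\ip{v}{p}\ge-\varepsilon_J\|v\|$.

The rotation and slide steps of excursion $k$ therefore have total defect at most
\begin{equation}\label{d1}
2^{-k}+\ell_k\varepsilon_J .
\end{equation}

\emph{Descent steps.} Below, the implied constants are absolute. We have $\|\pi_j\|=R$ and $\|\pi_j-\pi_{j-1}\|=O(1/M_J)$, so
\[
|\ip{v}{p_n}|\le\varepsilon_J^2+O(M_J^{-2}).
\]
Both components of $\pi_j$ move monotonically. For $j'\ge j$, this gives
\[
\ip{\pi_j-\pi_{j-1}}{\pi_{j'}}\ge\ip{\pi_j-\pi_{j-1}}{\pi_j}\ge0 .
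\]
Thus $\ip{v}{p}\ge-2\varepsilon_J^2$ if the later step is in the same descent.

Now let the later step be in a later excursion. The contribution of $H_2$ is nonnegative, because the $H_2$-component of $v$ is a nonnegative multiple of $u_s$. The tag of $v$ is that of an edge of stage $J$ with the same color. Its body is $-\xi/M_J$ for color 2 and zero otherwise. There are two possibilities.

First, the later step may be a rotation or slide step associated with the initial edge or with a stage $l<J$. For colors 1 and 3, the tags contribute a nonnegative amount by (\ref{tags}). For color 2, they contribute $\varepsilon_J\varepsilon_l2^{-J-l}$ and the bodies contribute at least $-27^2/M_J$. By (\ref{past}), $\ip{v}{p}\ge0$ in all cases.

Second, it may be associated with a stage $l\ge J$, or belong to a later descent. Then the tag of $p$ has norm at most $\varepsilon_J$. Its body is a nonnegative combination of vectors $\psi_l$ with $l\ge J-1\ge N$, with total weight at most 27. Hence
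\[
\ip{v}{p}\ge-2\varepsilon_J^2-27^2\ip{\psi_N}{\psi_{J-1}}/M_J .
\]
The $3M_J$ descent steps therefore have total defect
\begin{equation}\label{d2}
O\big(M_J^{-1/3}+\ip{\psi_N}{\psi_{J-1}}\big).
\end{equation}

With $N_k$ and $\ell_k$ fixed, both $\ell_k\varepsilon_J$ and (\ref{d2}) tend to zero as $J\to\infty$, because $t_J\to\infty$. Choose $N_{k+1}=J$ so that their sum is at most $2^{-k}$. The bounds (\ref{d1}) and (\ref{d2}) hold whatever larger values are chosen for $N_{k+2},N_{k+3},\ldots$. Excursion $k$ thus has total defect at most $2^{1-k}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{learn}]
Apply Lemma \ref{lift} to this walk, and take $x^\star=\psi_0$. Every excursion uses all three colors, so the ordering is fair. The value $\ip{p_n-p_0}{\psi_0}$ is $0$ at the start of each excursion and $1$ at the end of its first leg. At the corresponding times, $f_t(x^\star)$ is within $1/4$ of these values.
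\end{IEEEproof}

\begin{rem}
Inserting long stretches of cyclic order does not prevent divergence. Let $p_n=Ru_s$ be the end of an excursion. No step up to $n$, of any color, has a negative $u_s$-coordinate. By (\ref{exact}), $q_n$ then incurs no loss on the first $n$ examples, and by (\ref{prox}) each $T_i$ moves it by at most $2B\omega_{n+1}$. Any prescribed number of cycles can be inserted at this point if $\omega_{n+1}$ is chosen small enough. In particular, the ordering can be divided into consecutive blocks, each containing every index, whose reciprocal lengths have infinite sum. This is the quasi-cyclic condition studied in \cite{Tse}.
\end{rem}

\subsection{Convergence Under Logarithmic Waiting Times}
The example makes some agents wait a very long time. The classical remedy is to bound the waiting times \cite{Bro}. The next theorem shows that they may be allowed to grow.

\begin{thm}\label{log}
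Suppose there is an $A>0$ such that, for all large $t$, every index occurs among $i(t+1),\ldots,i(t+\lceil A\log t\rceil)$. Then the iterates (\ref{sop}) satisfy $\max_i\operatorname{dist}(z_t,C_i)\to0$ and converge weakly to a point of $C$.
\end{thm}

\begin{IEEEproof}
Put $D_t=\max_i\operatorname{dist}(z_t,C_i)$ and $\delta_t=\|z_t-z_{t-1}\|$. For $n>s$, apply (\ref{vi}) at time $n$ with $z=P_{C_{i(n)}}(z_s)$. This gives
\begin{align*}
\|z_n-z_s\|^2-\|z_{n-1}-z_s\|^2
&\le2\ip{z_n-z_{n-1}}{z_n-z_s}\\
&\le2\delta_nD_s .
\end{align*}
Summing over $n$,
\begin{equation}\label{drift}
\|z_t-z_s\|^2\le2D_s\sum_{s<n\le t}\delta_n .
\end{equation}

Fix a large $t$. Put $G=\lceil A\log t\rceil$, $W=\lfloor t/(2G)\rfloor$ and $s_j=t-jG$. For $1\le j\le W$, let
\[
\eta_j=\sum_{s_j<n\le s_{j-1}}\delta_n,\qquad E_j=\eta_1+\cdots+\eta_j .
\]
Every set is visited during $(s_j,s_{j-1}]$, so $D_{s_j}\le\eta_j$. By (\ref{drift}),
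\[
D_t\le\eta_j+\sqrt{2\eta_jE_j},\qquad\text{and so}\qquad D_t^2\le6\eta_jE_j .
\]
Divide by $j$ and sum. The Cauchy--Schwarz inequality and Hardy's inequality $\sum_j(E_j/j)^2\le4\sum_j\eta_j^2$ yield
\[
D_t^2\log W\le12\sum_{j=1}^W\eta_j^2\le12\,G\sum_{n>t/2}\delta_n^2 .
\]
The ratio $G/\log W$ is bounded and $\sum_n\delta_n^2<\infty$. Hence $D_t\to0$. The distance to a closed convex set is weakly lower semicontinuous, so every weak cluster point lies in $C$. Weak convergence follows from Section II-B.
\end{IEEEproof}

Through (\ref{cones}), the theorem also applies to the training rule (\ref{train}) with noiseless labels and any finite number of agents.

\section{Discussion}
Theorems \ref{three} and \ref{main} together show that fairness alone guarantees weak convergence of SOP exactly when there are at most three sets. This does not affect the least-squares algorithm of \cite{PKP}, whose constraint sets are subspaces. It shows that in infinite dimensions one cannot allow both general convex losses and arbitrary fair orderings.

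The example uses infinitely many training examples. This is necessary for (\ref{train}), since finite databases confine the iterates to a finite-dimensional space, where \cite{Tse} applies. There is still a consequence for finite data. The estimates in Lemma \ref{lift} remain valid through block $n$ if all examples after the $n$th are deleted. Finite databases can therefore make one prediction cross from $1/4$ to $3/4$ as many times as desired, with $f^\star$ and $x^\star$ fixed and $\sum K(x,x)\le2$.

Theorem \ref{log} covers random access schemes of the kind suggested in \cite{PKP}. Suppose that, given the past, each index is selected with probability at least $p>0$. The Borel--Cantelli lemma shows that the hypothesis then holds almost surely with $A=2/p$. Almost sure convergence under independent selection is also available by martingale methods (cf. \cite{CP}), but Theorem \ref{log} requires no randomness. The waiting times in our example are far larger than logarithmic, and we have not determined the fastest growth that still guarantees convergence.

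\end{document}
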